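# Gridpoints versus Replicates: The Sharp Trade-off in Derivative Estimation for Bounded Band-Limited Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how accurately a partial derivative can be estimated from $B$ noisy evaluations that are concentrated on at most $2d$ distinct gridpoints. The $m$-th derivative in the direction concerned is assumed to be bounded by $Ma^m$ for every $m\ge0$. For independent normal errors with variance $\sigma^2$, we show that the minimax mean squared error is asymptotic to $a^2\sigma^2/(B\eta^2)$ as $B,d\to\infty$, where $\eta$ is determined by $(\log B)/(2d+1)$ through complete elliptic integrals. The minimum is over all methods, including sequential, randomized and nonlinear ones. For bounded numerical errors and deterministic methods, we solve the problem exactly for every $d$. The optimal gridpoints are then unique, and they are critical points of an entire function defined by a conformal map. For large $d$, they approach the projections of equally spaced points on an ellipse with eccentricity $\eta$.

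**Keywords** Gradient estimation · Mean squared error · Optimal design · Comb functions · Elliptic integrals

## 1 Introduction

We consider the estimation of a partial derivative $\partial f(0)/\partial y_i$ of a function $f:\mathbb R^n\to\mathbb R$ whose values can only be observed with errors. A budget of evaluations can be spent on new gridpoints, which reduces the bias, or on replicates at existing gridpoints, which reduces the variance. The distinction matters when each new gridpoint requires a separate set-up of an experiment or simulation model.

Higher-order differences for noisy functions go back at least to Fabian (Ref. [1]). Brekelmans, Driessen, Hamers and den Hertog (Ref. [2]) use Lagrange interpolation in the points $\pm h,\dots,\pm dh$, with $N$ replicates in each, and ask how a budget $B=2dN$ should be divided. Assuming that the derivatives of $f$ grow at most geometrically with their order, they argue that $d=O(\log B)$ minimizes their upper bound on the mean squared error. This concerns one scheme, and it leaves open what can be achieved with a given number of gridpoints.

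The optimality results that we know address other parts of this question. Salzer (Ref. [3]) and Ash et al. (Ref. [4]) optimize the position of a given number of points, measuring the bias by a Taylor term of fixed order. Under a third-order remainder bound in one dimension, Lam et al. (Ref. [5]) prove that central differencing is minimax among linear estimators, and minimax up to a constant factor among all estimators. For bounded band-limited functions, Boas's formula (Ref. [6]) has no bias and the least possible noise amplification, but it uses infinitely many points. Formulas of this kind, and their truncations, are also studied as parameter-shift rules in quantum computing (see Refs. [7, 8]).

We impose the geometric growth assumption for all orders, including order zero:

$$|\partial^m f(y)/\partial y_i^m|\le Ma^m\qquad\text{for all }y\in\mathbb R^n,\ m\ge0.\tag{1}$$

Let the errors be independent $N(0,\sigma^2)$ variables, and let $M,a,\sigma$ be fixed and known. We prove that the minimax mean squared error with $B$ evaluations on at most $2d$ gridpoints satisfies

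$$MSE(B,d)\sim\frac{a^2\sigma^2}{B\eta^2},\qquad\text{where}\quad \Phi(\eta)=\frac{\log B}{2(2d+1)},\tag{2}$$

however $B$ and $d$ tend to infinity. Here

$$\Phi(\eta)=\frac\pi2\,\frac{\mathbf K(\eta')-\mathbf E(\eta')}{\mathbf E(\eta)}=\int_\eta^1\Big(\frac{\pi}{2\mathbf E(t)}\Big)^2\frac{dt}{t},\qquad \eta'=\sqrt{1-\eta^2},\tag{3}$$

and $\mathbf K,\mathbf E$ are the complete elliptic integrals as functions of the modulus. The two forms agree by differentiation and Legendre's relation.

Thus $\eta^2$ is the best asymptotic efficiency relative to an unlimited number of gridpoints. For example, efficiency one half requires $0.854\log B$ gridpoints to leading order, and this number suffices. The efficiency of the scheme of Ref. [2] tends to zero for every choice of $d$ and $h$. We derive (2) from an exact solution, for every $d$, of the corresponding problem with bounded numerical errors.

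The tools come from several sources. Comb representations of entire functions are due to Marchenko and Ostrovskii (Ref. [9]). Eremenko and Yuditskii (Ref. [10]) survey their use in extremal problems, including bounds on a derivative when the function has different bounds on two prescribed sets. In our problem the set itself has to be optimized, which we do by the polarization method (see Ref. [11]). The passage from bounded to stochastic noise is in the spirit of Donoho (Ref. [12]), and truncated normal priors go back to Pinsker (Ref. [13]). The integral in (3) also describes the decay of prolate spheroidal eigenvalues (Ref. [14]). A different elliptic exponent was recently found for sampling windows on a fixed lattice (Ref. [15]).

Section 2 constructs the estimator and the functions that are hardest to detect. Numerical noise is treated in Sect. 3 and stochastic noise in Sect. 4. Section 5 proves (2) and draws its consequences. In Sect. 6 we describe the position of the gridpoints and the distribution of the replicates.

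## 2 Derivative Estimation Using Comb Functions

This section provides three lemmas. The first constructs a function that is small on a given grid, the second bounds its derivative from below, and the third gives a matching differentiation formula.

Our estimators use only the $i$-th axis. Points off this axis cannot improve the worst case, because (1) admits functions of $y_i$ alone. Hence we take $n=1$. We also take $M=a=1$; the general case follows by dividing the noise level by $M$ and multiplying the estimation error by $Ma$.

Let $\mathcal F$ be the resulting class. By Taylor's formula and Bernstein's inequality, it consists of the real entire functions with $|f(z)|\le e^{|\operatorname{Im}z|}$. Equivalently, these are the real entire functions of exponential type at most 1 that are bounded by 1 on $\mathbb R$.

Fix $0<\delta<1$ and an integer $d\ge1$, and put

$$H=\operatorname{arccosh}(1/\delta),\qquad J=\mathbb Z+\tfrac12,\qquad I=\{j\in J:|j|<d\}.$$

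Observe that $|I|=2d$. Let $\mathbb H$ be the upper half-plane. For $\ell=(\ell_j)_{j\in J}$ with $0\le\ell_j\le H$, define the comb

$$\Omega(\ell)=\mathbb H\setminus\bigcup_{j\in J}\{\pi j+iy:0<y\le\ell_j\}.$$

We repeatedly use the maximum principle for subharmonic functions that are bounded from above on an open subset of $\mathbb H$. For such functions, infinity and finitely many other boundary points may be ignored.

Write $w=x+iy$. Let $v_\ell$ be $y$ minus the bounded harmonic function in $\Omega(\ell)$ with boundary values $y$, and extend it by zero to $\mathbb C$. Then $v_\ell$ is continuous and subharmonic in $\mathbb C$, positive in $\Omega(\ell)$, and $(y-H)^+\le v_\ell\le y^+$.

Let $\theta_\ell:\mathbb H\to\Omega(\ell)$ be conformal and fix $0$ and $\infty$. The function $v_\ell\circ\theta_\ell$ is positive, harmonic and zero on $\mathbb R$, so it is a multiple of $\operatorname{Im}z$. We scale $\theta_\ell$ so that $v_\ell\circ\theta_\ell=\operatorname{Im}z$. Then

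$$\operatorname{Im}z\le\operatorname{Im}\theta_\ell(z)\le\operatorname{Im}z+H,\qquad \lambda(\ell):=\partial_yv_\ell(0)=1/\theta_\ell'(0),\tag{4}$$

where the derivative is taken from above.

We need the following known facts (Ref. [9]; see Ref. [10], Sect. 2 and Theorem 3, where the cosine is used).

- The function $\sin\theta_\ell$ extends to a real entire function. Its zeros are the simple real zeros $\theta_\ell^{-1}(\pi m)$, $m\in\mathbb Z$, and its critical values are $\sin(\pi j)\cosh\ell_j$.
- Conversely, let a real entire function take the values $\pm1$ only on $\mathbb R$, and let it have these critical values in this order. Then it equals $\sin\theta_\ell$ up to an increasing affine change of variable.

Put $F_\ell=\delta\sin\theta_\ell$. By (4), we have $|F_\ell(z)|\le\delta\cosh(|\operatorname{Im}z|+H)\le e^{|\operatorname{Im}z|}$. Hence

$$F_\ell\in\mathcal F,\qquad F_\ell'(0)=\delta/\lambda(\ell).\tag{5}$$

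We call the interval between the zeros $\theta_\ell^{-1}(\pi(j\pm\frac12))$ the $j$-th *hump*. Since all zeros are real, $(F_\ell'/F_\ell)'<0$ on each hump. So the $j$-th hump contains exactly one critical point. At this point $F_\ell F_\ell''<0$ and $|F_\ell|=\delta\cosh\ell_j\in[\delta,1]$.

**Lemma 2.1** *For every finite $X\subset\mathbb R$ there is an $\ell$ such that*

(i) *$|F_\ell|\le\delta$ on $X$;*

(ii) *if $\ell_j<H$, then the $j$-th hump contains a point of $X$ at which $|F_\ell|=\delta$.*

*Proof* Consider the real trigonometric polynomials $T$ of degree at most $\nu$ in $x/\nu$ that satisfy $T(0)=0$, $|T|\le1$ on $\mathbb R$, and $|T|\le\delta$ on $X$. They form a compact subset of $\mathcal F$ that contains $\delta\sin x$. Let $T_\nu$ maximize $T'(0)$, so that $T_\nu'(0)>0$. Let $Y$ be the finite set of points of $(0,2\pi\nu)$ at which, modulo the period, one of the inequalities is an equality.

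Suppose that $T_\nu$ has only $m\le2\nu-2$ sign changes along $Y$. For suitable $y_1,\dots,y_m$ and a suitable sign,

$$Q(x)=\pm\Big(\sin\frac{x}{2\nu}\Big)^{2\nu-m}\prod_{i=1}^m\sin\frac{x-y_i}{2\nu}$$

has the sign of $T_\nu$ on $Y$. It is a trigonometric polynomial of degree $\nu$ in $x/\nu$, and $Q(0)=Q'(0)=0$. For small $\epsilon>0$, the polynomial $T_\nu-\epsilon Q$ satisfies all inequalities strictly. A multiple of it then contradicts the maximality of $T_\nu'(0)$.

Hence $T_\nu$ has $2\nu$ simple real zeros per period, and each of its humps contains a point of $Y$, modulo the period. Every hump therefore has height at least $\delta$. A hump of height less than 1 contains a point of $X+2\pi\nu\mathbb Z$ at which $|T_\nu|=\delta$.

Each of the equations $T_\nu=\pm\delta$ now has $2\nu$ real solutions per period, counted with multiplicity, and so it has no others. Consequently, $T_\nu(z)=F_{\ell^\nu}(cz)$ for some $\ell^\nu$ and $c>0$. Both $\log|T_\nu(iy)|$ and $\log|F_{\ell^\nu}(iy)|$ equal $y+O(1)$ as $y\to\infty$, so $c=1$.

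Pass to a subsequence along which $\ell^\nu\to\ell$ coordinatewise and $T_\nu$ converges locally uniformly. On a fixed half-disc about 0 we have $\theta_{\ell^\nu}=\arcsin(T_\nu/\delta)$. By Vitali's theorem, these maps converge locally uniformly in $\mathbb H$. The limit fixes 0 and satisfies the inequalities in (4). By Carathéodory's kernel theorem it maps $\mathbb H$ conformally onto $\Omega(\ell)$, so it is $\theta_\ell$. Thus $T_\nu\to F_\ell$, which gives (i).

By Hurwitz's theorem, the endpoints of each hump converge. If $\ell_j<H$, then for large $\nu$ the $j$-th hump of $T_\nu$ contains a point of $X+2\pi\nu\mathbb Z$ at which $|T_\nu|=\delta$. This point stays bounded, so eventually it belongs to $X$. Taking the limit gives (ii). □

For $S\subset J$, let $\ell^S_j=0$ if $j\in S$ and $\ell^S_j=H$ otherwise. The next lemma shows that, among all ways of shortening $2d$ slits, removing the central ones gives the largest $\lambda$.

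**Lemma 2.2** *If $\ell_j<H$ for at most $2d$ indices, then $\lambda(\ell)\le\lambda(\ell^I)$, with equality only if $\ell=\ell^I$.*

*Proof* Choose $S$ with $|S|=2d$ that contains these indices. The function $v_{\ell^S}-v_\ell$ is bounded and harmonic in $\Omega(\ell)$, with nonnegative boundary values. Hence $\lambda(\ell)\le\lambda(\ell^S)$. By Hopf's lemma, the inequality is strict unless $\ell=\ell^S$.

Suppose that $S\ne I$, and take $p\in I\setminus S$ and $q\in S\setminus I$. Let $\rho$ be the reflection in the line $x=\pi(p+q)/2$, and let $P$ be the open half-plane on the side of $\pi p$. Since $|p|<|q|$, we have $0\in P$. The reflection pairs the indices $j$ and $p+q-j$ of $J$.

Form $S^*$ from $S$ as follows: whenever exactly one index of a pair belongs to $S$, replace it by the index of that pair on the side of $P$. Write $\Omega,v$ and $\Omega^*,v^*$ for the combs and functions that belong to $S$ and $S^*$. Define the bounded continuous functions

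$$u_1=\max(v,v\circ\rho)-v^*,\qquad u_2=v+v\circ\rho-v^*-v^*\circ\rho.$$

Put $m_1=\sup_{\overline P}u_1$ and $m_2=\sup_{\mathbb C}u_2\ge0$.

The function $u_1$ is subharmonic in $\Omega^*\cap P$. If $w\in P\setminus\Omega^*$, then neither $w$ nor $\rho w$ lies in $\Omega$, so $u_1(w)=0$. On the reflection line, $u_1=u_2/2$. Hence $m_1\le m_2/2$.

The function $u_2$ is symmetric under $\rho$ and subharmonic in $\Omega^*\cap\rho\Omega^*$. If $w\in\overline P$ is outside this set, then $\rho w\notin\Omega^*$, and at least one of $w,\rho w$ is outside $\Omega$. So $u_2(w)=u_1(w)$, and hence $m_2\le m_1$.

It follows that $m_1=m_2=0$. Thus $v^*-v$ is nonnegative and superharmonic in the connected set $\Omega^*\cap P$. It is positive on the removed slit above $\pi p$, and therefore throughout this set. Hopf's lemma gives $\lambda(\ell^S)<\lambda(\ell^{S^*})$.

This step lowers $\sum_{j\in S}|j|$ by at least 1. After finitely many steps we reach $I$. □

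From now on, $\Omega,v,\theta,F$ and $\lambda=\lambda(d,\delta)$ refer to $\ell^I$. By symmetry, $F$ is odd. Let $t_j$ be its critical point in the $j$-th hump, and put

$$c_j=-\frac{F'(0)}{t_j^2F''(t_j)},\qquad \Lambda=\sum_{j\in I}|c_j|,\qquad b=\sum_{j\notin I}|c_j|.\tag{6}$$

Our gridpoints and coefficients are $t_j$ and $c_j$ for $j\in I$. The following formula generalizes that of Boas, which corresponds to $H=0$.

**Lemma 2.3** *For every $f\in\mathcal F$ we have $f'(0)=\sum_{j\in J}c_jf(t_j)$. Moreover,*

$$b+\delta\Lambda=\delta/\lambda.\tag{7}$$

*Proof* First we determine the behavior of $F$ at infinity. Let $R=F'^2/(1-F^2)$. The real zeros of $1-F^2$ are the double zeros $t_j$, $j\notin I$, and they cancel. Its zeros in $\mathbb H$ satisfy $\theta(z)\in\pi J+iH$, so there are only $2d$ of them. Hence $R$ has finitely many poles. Since

$$R=-\frac{F'}{F-1}\cdot\frac{F'}{F+1}$$

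and $F$ has finite order, the lemma on the logarithmic derivative shows that the Nevanlinna characteristic of $R$ is $O(\log r)$. So $R$ is rational. It is also even.

Write $F(iy)=i\sinh\chi(y)$ for $y>0$. Then $\chi(y)=y+O(1)$ by (4), and $R(iy)=\chi'(y)^2$. Thus $R(\infty)=1$, and the branch $\sqrt R=1+O(z^{-2})$ has an odd primitive $\gamma(z)=z+O(1/z)$ near infinity. Comparison on the imaginary axis gives $F=\sin(\gamma+ic)$ for a real constant $c$. Since $F$ is odd, $c=0$. Therefore,

$$F'(z)=\big(1+O(z^{-2})\big)\cos\big(z+O(1/z)\big).$$

On the circles $|z|=\pi m$ with $m$ a large integer, $|F'(z)|$ is thus at least a fixed positive multiple of $e^{|\operatorname{Im}z|}$. The integral of $f(z)/(z^2F'(z))$ over these circles tends to zero.

The only zeros of $F'$ are the simple zeros $t_j$, because $F'=\delta\theta'\cos\theta\ne0$ in $\mathbb H$. Since $F''(0)=0$, the residue at 0 is $f'(0)/F'(0)$. The residue theorem now gives the formula, with symmetric partial sums.

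Finally, take $f=F$. All terms $c_jF(t_j)$ are positive, and $|F(t_j)|$ equals $\delta$ for $j\in I$ and 1 otherwise. This proves (7) and the absolute convergence of the series. □

## 3 Functions with Numerical Noise

Here we observe $g=f+\epsilon$, where $\epsilon$ is an unknown function with $|\epsilon|\le\delta<1$. Let $TE(d,\delta)$ be the least worst-case absolute error in $f'(0)$ over $f\in\mathcal F$. The minimum is over all deterministic methods with at most $2d$ gridpoints, and the gridpoints may be chosen sequentially.

Put $k=2d+1$ and $W=\pi k$. By (3), $\Phi$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. Define $\eta=\eta(d,\delta)$ by $\Phi(\eta)=H/k$. Because $\mathbf E\le\pi/2$, we have

$$\log(\eta_2/\eta_1)\le\Phi(\eta_1)-\Phi(\eta_2)\qquad\text{for }\eta_1\le\eta_2.\tag{8}$$

The following lemma determines $\lambda$ up to a factor that tends to 1 as $d\to\infty$, uniformly in $\delta$.

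**Lemma 3.1** *For all $d\ge1$ and $0<\delta<1$, we have $\eta\le\lambda\le(144k)^{1/k}\eta$.*

*Proof* We compare $\Omega$ with the domain

$$D=\{y>H\}\cup\{|x|<W/2,\ y>0\}\subset\Omega.$$

Put $\beta=W/(2\mathbf E(\eta))\ge k$ and $\alpha=\eta\beta$, and consider the Schwarz–Christoffel map

$$\Theta(z)=\int_0^z\sqrt{\frac{\beta^2-t^2}{\alpha^2-t^2}}\,dt.$$

It satisfies $\Theta(\alpha)=\beta\mathbf E(\eta)=W/2$ and $\Theta(\beta)-\Theta(\alpha)=i\beta(\mathbf K(\eta')-\mathbf E(\eta'))=iH$. So it maps $\mathbb H$ onto $D$. Also $\Theta'(0)=1/\eta$ and $\Theta(z)=z+O(1)$.

Let $G=\theta^{-1}$, so that $v=\operatorname{Im}G$ in $\Omega$. By reflection, $G$ is analytic on $(-W/2,W/2)$, and $G'(0)=\lambda$. Since $v\le y$, we have $G'\le1$ on this interval.

The function $v\circ\Theta-\operatorname{Im}z$ is bounded and harmonic. Its boundary values are nonnegative, and they vanish on $[-\beta,\beta]$. Its normal derivative gives

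$$(G\circ\Theta)'(x)\ge1\qquad\text{for }|x|<\alpha.\tag{9}$$

Taking $x=0$ proves $\lambda\ge\eta$.

For the upper bound, put $L=\log W$. If $H\le L$, then $\lambda\le1\le W^{1/k}\eta$ by (8). So assume that $H>L$.

Let $A=\sup_xv(x+iH)\le H$. The maximum principle gives $v\le A+(y-H)^+$. Every point $x+iH$ is within distance $W/2$ of the tip of a slit. In the disc of radius $4W$ about this tip, $v$ is at most $A+4W$, and it vanishes on the downward radius. The harmonic measure of the circle in this slit disc gives

$$A\le(A+4W)\,\frac4\pi\arctan\sqrt{1/8}\le\frac{A+4W}{2}.$$

Hence $A\le4W$.

Between two slits at $\pi(m\pm\frac12)$ and below height $H$, the maximum principle gives

$$v(x+iy)\le\frac{2A}{\pi}\arctan\frac{\cos(x-\pi m)}{\sinh(H-y)}.$$

Since $\sinh L\ge0.49W$, we obtain $v(x+i(H-L))\le6$ for $|x|\ge W/2$.

Let $\tilde\eta,\tilde\alpha,\tilde\beta,\tilde\Theta$ be defined as above, with $H-L$ in place of $H$. The function $v\circ\tilde\Theta-\operatorname{Im}z$ is bounded and subharmonic in $\mathbb H$. Its boundary values are 0 on $[-\tilde\beta,\tilde\beta]$ and at most 6 elsewhere. So it is at most 6 times the harmonic measure of $\mathbb R\setminus[-\tilde\beta,\tilde\beta]$. Taking normal derivatives, we get

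$$(G\circ\tilde\Theta)'(x)\le1+\frac{12\tilde\beta}{\pi(\tilde\beta^2-x^2)}\qquad\text{for }|x|<\tilde\alpha.\tag{10}$$

At $x=0$ this gives $\lambda\le\tilde\eta\,(1+12/(\pi k))$. By (8), $\tilde\eta\le W^{1/k}\eta$. Since $\pi e^{12/\pi}<144$, the result follows. □

We can now solve the problem with numerical noise.

**Theorem 3.1** *Let $d\ge1$ and $0<\delta<1$. Then:*

(i) *$TE(d,\delta)=\delta/\lambda(d,\delta)$, and this value is attained by $\sum_{j\in I}c_jg(t_j)$.*

(ii) *A method with a fixed set of at most $2d$ gridpoints can be optimal only if this set is $\{t_j:j\in I\}$.*

(iii) *$(144k)^{-1/k}\,\delta/\eta\le TE(d,\delta)\le\delta/\eta$.*

*Proof* By Lemma 2.3, the estimator in (i) has error at most $b+\delta\Lambda=\delta/\lambda$.

Now take any method, and let $X$ be the set of points that it visits when all observations are zero. Take $\ell$ from Lemma 2.1. Both $F_\ell$ and $-F_\ell$ are compatible with these observations, so by (5) the worst-case error is at least $\delta/\lambda(\ell)$. The humps are disjoint, so $\ell_j<H$ for at most $2d$ indices. Lemma 2.2 now proves (i).

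If the method is optimal, then $\ell=\ell^I$. For each $j\in I$, the set $X$ then contains a point of the $j$-th hump at which $|F|=\delta$. The only such point is $t_j$, which proves (ii).

Part (iii) follows from Lemma 3.1. □

## 4 Functions with Stochastic Noise and Replicates

In this section each evaluation has an independent $N(0,\sigma^2)$ error. A method makes at most $B$ evaluations, in at most $2d$ distinct points. Each point may depend on earlier observations and on auxiliary randomness, and the final estimate is an arbitrary measurable function of these. Let $MSE(B,d)$ be the infimum, over all methods, of the worst-case mean squared error on $\mathcal F$. We put $s=\sigma/\sqrt B$ and assume that $s<1$.

For the upper bound we use the gridpoints and coefficients of Sect. 2 with $\delta=s$. We make

$$N_j=\lceil(B-2d)|c_j|/\Lambda\rceil$$

replicates at $t_j$, which is at most $B$ evaluations in total. The estimate is $\sum_{j\in I}c_j\bar g_j$, where $\bar g_j$ is the average of the observations at $t_j$.

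**Lemma 4.1** *If $B>2d$, this estimator has mean squared error at most $\sigma^2/\big((B-2d)\,\eta(d,s)^2\big)$ on $\mathcal F$. Normality of the errors is not needed here.*

*Proof* The bias is at most $b$, and the variance is $\sigma^2\sum_{j\in I}c_j^2/N_j\le\sigma^2\Lambda^2/(B-2d)$. So the mean squared error is at most $\frac{B}{B-2d}(b+s\Lambda)^2$. Apply (7) and Lemma 3.1. □

For the lower bound we need a single prior distribution that is hard for all grids at once. Put $r=\min(k,s^{-1/4})$, and assume that $r\ge3$. Let

$$\psi(x)=\frac{\sin(x/r)}{x/r},\qquad\text{so that}\quad\|\psi\|_2^2=\pi r.$$

Let $(e_m)$ be the orthonormal sinc basis of the real square-integrable functions of exponential type at most $1-1/r$. It satisfies $\sum_me_m(x)^2\le1/\pi$. With independent standard normal variables $\xi_m$, define the random function

$$Z=r^{-3/2}\sum_m\xi_m\,\psi e_m.$$

The series converges almost surely in $L^2(\mathbb R)$, and $\mathbb E\|Z\|_2^2\le r^{-2}$. Hence $Z$ has exponential type at most 1, and $\|Z\|_\infty\le\|Z\|_2$. By Markov's inequality,

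$$\mathbb P(Z\notin\mathcal F)\le r^{-2}.\tag{11}$$

**Lemma 4.2** *Apply any method to $Z$. Given the observations and the auxiliary randomness, $Z'(0)$ is normally distributed with variance at least*

$$V_0=\frac{(1-2/r)^2}{1+\pi/r^2}\,(288k^4)^{-2/k}\,\frac{s^2}{\eta(d,s)^2}.$$

*Proof* We may assume that exactly $B$ evaluations are made, at points $y_1,\dots,y_B$. Each point is determined by the past and the auxiliary randomness. So the likelihood of the observations, as a function of $Z$, is the same as if these points had been fixed in advance.

The conditional distribution is therefore normal. Its variance $V$ is the error of the best linear predictor for these fixed points. Thus, for suitable weights $w_i$,

$$V=r^{-3}\sum_m\mathcal L(\psi e_m)^2+\sigma^2\sum_iw_i^2,\qquad\text{where}\quad\mathcal L(f)=f'(0)-\sum_iw_if(y_i).$$

Take $\delta=r^3s\le s^{1/4}<1$. There are at most $2d$ distinct points $(1-2/r)y_i$. By Lemmas 2.1 and 2.2, there is an $f_0\in\mathcal F$ with $|f_0|\le\delta$ at these points and $f_0'(0)\ge\delta/\lambda(d,\delta)$.

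The function $\phi(x)=\psi(x)f_0((1-2/r)x)$ has type at most $1-1/r$, and $\|\phi\|_2^2\le\pi r$. Write $\phi=\sum_m\phi_me_m$. By the Cauchy–Schwarz inequality,

$$\frac{(1-2/r)\delta}{\lambda(d,\delta)}\le(\psi\phi)'(0)=\sum_m\phi_m\mathcal L(\psi e_m)+\sum_iw_i(\psi\phi)(y_i)\le\sqrt V\sqrt{\pi r^4+B\delta^2/\sigma^2}.$$

Since $B\delta^2/\sigma^2=r^6$, we get

$$V\ge\frac{(1-2/r)^2}{1+\pi/r^2}\,\frac{s^2}{\lambda(d,\delta)^2}.$$

Finally, $\operatorname{arccosh}(1/s)-\operatorname{arccosh}(1/\delta)\le\log(2r^3)\le\log(2k^3)$. So Lemma 3.1 and (8) give $\lambda(d,\delta)\le(288k^4)^{1/k}\eta(d,s)$. □

The next theorem combines the two bounds.

**Theorem 4.1** *Let $s=\sigma/\sqrt B<1$, $k=2d+1$, $r=\min(k,s^{-1/4})$ and $\eta=\eta(d,s)$. Then*

$$MSE(B,d)\ge\Big(1-\frac8r\Big)(288k^4)^{-2/k}\,\frac{\sigma^2}{B\eta^2}.$$

*If $B>2d$, then also*

$$MSE(B,d)\le\frac{\sigma^2}{(B-2d)\eta^2}.$$

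*Proof* The upper bound is Lemma 4.1. For the lower bound we may assume that $r>8$.

Let $\Delta$ be the estimation error of a method applied to $Z$, and let $\xi$ be standard normal. Among intervals of a given length, the one centered at the mean has the largest normal probability. So Lemma 4.2 gives

$$\mathbb E\min(\Delta^2,rV_0)\ge V_0\,\mathbb E\min(\xi^2,r)\ge V_0(1-1/r),$$

where we used $\min(t,r)\ge t-t^2/(4r)$ and $\mathbb E\xi^4=3$.

By (11), the worst-case mean squared error on $\mathcal F$ is at least

$$\mathbb E\big[\Delta^2\mathbf 1_{Z\in\mathcal F}\big]\ge V_0(1-1/r)-rV_0\,r^{-2}=V_0(1-2/r).$$

It remains to note that $(1-2/r)^3/(1+\pi/r^2)\ge1-8/r$. □

## 5 The Trade-off between Gridpoints and Replicates

We now fix $\sigma$ and let the budget grow. The following theorem contains (2) and distinguishes three regimes.

**Theorem 5.1** *Let $B\to\infty$ and $d\to\infty$. Then*

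$$MSE(B,d)\sim\frac{\sigma^2}{B\eta^2},\qquad\text{where}\quad\Phi(\eta)=\frac{\log B}{2(2d+1)}.$$

*In particular:*

(i) *If $d/\log B\to0$, then $MSE(B,d)\sim\dfrac{e^2}{16}\,\sigma^2B^{-1+\frac1{2d+1}}$.*

(ii) *If $2d/\log B\to\kappa\in(0,\infty)$, then $B\cdot MSE(B,d)\to\sigma^2/\eta^2$, where $\eta\in(0,1)$ solves*

$$\kappa=\frac{\mathbf E(\eta)}{\pi\,(\mathbf K(\eta')-\mathbf E(\eta'))}.$$

(iii) *If $d/\log B\to\infty$, then $MSE(B,d)\sim\sigma^2/B$.*

*Proof* We have $\operatorname{arccosh}(1/s)=\frac12\log B+O(1)$. By (8), the present $\eta$ equals $\eta(d,s)(1+O(1/d))$.

For $d\le\sqrt B$, the two bounds of Theorem 4.1 are asymptotically equal. For $d>\sqrt B$, use the upper bound with $\lfloor\sqrt B\rfloor$ in place of $d$; both values of $\eta$ then tend to 1.

Parts (ii) and (iii) follow at once. As $\eta\to0$, we have $\mathbf K(\eta')=\log(4/\eta)+o(1)$, $\mathbf E(\eta')\to1$ and $\mathbf E(\eta)=\pi/2+O(\eta^2)$. Hence $\Phi(\eta)=\log(4/(e\eta))+o(1)$, which gives (i). □

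Observe that $MSE(B,d)$ is nonincreasing in $d$. So the order $1/B$ can be attained if and only if $\liminf d/\log B>0$. Full efficiency can be attained if and only if $d/\log B\to\infty$. Table 1 lists some intermediate values. For efficiency $1-\epsilon$, formula (3) gives $\kappa\sim4/(\pi^2\epsilon)$ as $\epsilon\to0$.

**Table 1** Number of gridpoints, $\kappa\log B$ to leading order, that is necessary and sufficient for a given asymptotic efficiency (natural logarithm)

| Efficiency $\eta^2$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 | 0.99 |
|---|---|---|---|---|---|---|
| $\kappa$ | 0.331 | 0.494 | 0.854 | 1.766 | 4.305 | 41.0 |

The argument in Ref. [2] thus points to the right order of magnitude for $d$. The next lemma shows that the scheme used there nevertheless loses at least a factor of order $\log B$.

**Lemma 5.1** *Let $B=2dN\ge16$ and $h>0$. The $N$-times replicated Lagrange estimator on $\pm h,\dots,\pm dh$ has worst-case mean squared error on $\mathcal F$ at least*

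$$\min\Big(B^{-1/2},\ \frac{\sigma^2\log B}{1600B}\Big).$$

*Proof* If $h\ge\pi$, then some $\omega\in[\frac12,1]$ is a multiple of $\pi/h$. The function $\sin\omega x$ vanishes on the grid, so its bias is at least $\frac12$.

Let $h<\pi$, and take $f(x)=\sin(x/2)$. By Stirling's central difference formula, the expected estimate is the sum of the terms with $m<d$ in the series

$$\frac12=\frac{\sin(h/2)}h\sum_{m\ge0}\frac{4^m(m!)^2}{(2m+1)!}\sin^{2m}\frac h4.$$

All terms are positive. The term $m=d$ shows that the bias is at least

$$\frac{(h/2\pi)^{2d}}{\pi(2d+1)}\ge(h/20)^{2d}.$$

If the squared bias is below $B^{-1/2}$, then $h^{-2}\ge B^{1/(4d)}/400\ge(\log B)/(1600d)$. The coefficients at $\pm h$ have absolute value $d/((d+1)h)\ge1/(2h)$. So the variance is at least $d\sigma^2/(Bh^2)$, and the result follows. □

## 6 Practical Aspects of the Optimal Scheme

The gridpoints $t_j$ are defined through a conformal map. In this section we show that they have a simple geometric description when $d$ is large.

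Let $\eta=\eta(d,\delta)$ and $\alpha=\pi k\eta/(2\mathbf E(\eta))$, as in Sect. 3. Take the ellipse centered at 0 with major axis $[-\alpha,\alpha]$ and eccentricity $\eta$. Divide its upper half into $2d+1$ arcs of equal length, and project the $2d$ division points onto the major axis. The projections are

$$x_j=\alpha\sin\varphi_j,\qquad\text{where}\quad\int_0^{\varphi_j}\sqrt{1-\eta^2\sin^2\varphi}\,d\varphi=\frac{2j}{k}\,\mathbf E(\eta),\quad j\in I.$$

As $\eta\to0$ the ellipse becomes a circle, and we obtain Chebyshev points. As $\eta\to1$ it becomes flat, and we obtain equidistant points.

**Theorem 6.1** *As $d\to\infty$, the following statements hold uniformly in $\delta\in(0,1)$:*

(i) *$\max_{j\in I}|t_j-x_j|=o(\alpha)$.*

(ii) *For each fixed $j$, we have $t_j\sim\pi j\eta$ and $|c_j|/\Lambda\to1/(\pi j)^2$.*

*Proof* We use the notation of Lemma 3.1. Then $x_j=\Theta^{-1}(\pi j)$ and $t_j=G(\pi j)$.

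By (9), the odd function $G(\Theta(x))-x$ is nondecreasing. So it suffices to prove (i) for $j=d-\frac12$, where $t_j\ge x_j$. Since $\Theta'\ge1/\eta$ on $(-\alpha,\alpha)$ and $\Theta(\alpha)-\Theta(x_j)=\pi$, we have

$$x_j\ge\alpha-\pi\eta\ge\alpha(1-\pi/k).$$

It remains to show that $t_j\le\alpha(1+o(1))$.

If $H\le L$, then $\eta\to1$ by (8), and $t_j\le\pi j\le W/2\sim\alpha$.

If $H>L$, put $\tilde x=\tilde\Theta^{-1}(\pi j)<\tilde\alpha$. Integrating (10) gives

$$t_j\le\tilde\alpha+\frac6\pi\log\frac{\tilde\beta+\tilde x}{\tilde\beta-\tilde x}.$$

Here $\tilde\alpha\sim\alpha$, because $\tilde\eta/\eta\to1$ and $\mathbf E$ is continuous and positive on $[0,1]$. If $\tilde\eta\le\frac12$, the logarithm is $O(\tilde\eta)$. If $\tilde\eta>\frac12$, then

$$\pi=\int_{\tilde x}^{\tilde\alpha}\tilde\Theta'(t)\,dt\le\int_{\tilde x}^{\tilde\alpha}\sqrt{\frac{2(\tilde\beta-\tilde x)}{\tilde\alpha-t}}\,dt\le2\sqrt2\,(\tilde\beta-\tilde x).$$

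So $\tilde\beta-\tilde x\ge1$, and the logarithm is at most $\log W$. In both cases it is $o(\tilde\alpha)$, since $\tilde\alpha\ge\tilde\eta k$. This proves (i).

By reflection, $G$ is univalent in the disc $|w|<W/2$. Koebe's distortion theorem gives $G(\pi j)/\lambda\to\pi j$ and $G'(\pi j)/\lambda\to1$ for fixed $j$. Lemma 3.1 then yields $t_j\sim\pi j\eta$.

Substituting $F=\delta\sin\theta$ in (6) gives

$$\lambda|c_j|=\frac{G'(\pi j)^2}{G(\pi j)^2}\to\frac1{(\pi j)^2}.$$

By (7) we have $\lambda\Lambda\le1$, while $\sum_{j\in J}(\pi j)^{-2}=1$. Hence $\lambda\Lambda\to1$, which proves (ii). □

Part (ii) shows that the replicates of Sect. 4 are far from evenly distributed. When $d\to\infty$ and $d/B\to0$, the two innermost gridpoints receive a fraction $8/\pi^2\approx0.81$ of the budget in the limit, and the next two receive about $0.09$.

We close with the limits of these results. They concern one partial derivative and known values of $M$, $a$ and the noise level; sharing evaluations between coordinates is not considered. Theorem 3.1(i) is exact for every $d$, whereas the stochastic lower bound requires normal errors and is sharp only as $B,d\to\infty$. Finally, Theorem 6.1 locates the gridpoints $t_j$, but it does not assert that the error bounds persist when they are replaced by the points $x_j$.
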